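# A Short Proof of the Stationarity and Ergodicity of the SSPSA Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal likelihood of a generalized linear mixed model can often be evaluated only with Monte Carlo error. Chang (2007) proposed to optimize it by stationary simultaneous perturbation stochastic approximation (SSPSA), a random-direction search with a constant step size. His main result is that, for a positive definite quadratic objective and suitable step sizes, the iterates are stationary and ergodic, with the optimum as their mean and a closed-form variance. We give a short, self-contained proof based on one event: that $d$ successive directions form a basis of $\mathbb R^d$. We assume i.i.d. pairs of directions and errors, isotropic unit directions, conditionally centered errors of finite variance, and a step size $0<s<2/\lambda_1$, where $\lambda_1$ is the largest eigenvalue of the Hessian. If the error also has an absolutely continuous component given the direction, convergence is geometric in total variation. The proof uses no general theorem on random matrix products or Markov chains, and it removes the additional step size restriction that Chang needed for ergodicity.

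## 1 Introduction

Suppose that a function $g$ on $\mathbb R^d$, such as a negative marginal likelihood, is seen only through noisy evaluations $y$. The SPSA algorithm of Spall (1992) picks a random direction and moves along it according to a difference quotient. SSPSA keeps the step size $s$ and the differencing width $c$ fixed:

$$
\theta_{t+1}=\theta_t-s\,\rho_t\,\frac{y(\theta_t+c\rho_t)-y(\theta_t-c\rho_t)}{2c}.
$$

The optimum is then estimated by averaging the iterates. Two choices of the unit vector $\rho_t$ are common:

- **Bernoulli direction.** The coordinates are independent and equal to $\pm d^{-1/2}$ with equal probability.
- **Spherical direction.** The vector is uniform on the unit sphere.

Chang (2007, Chapter 4) justifies the method for quadratic $g$ in three steps. He proves stationarity through a negative top Lyapounov exponent (his Theorem 3), computes the mean and covariance (his Propositions 1 and 2 and formula (4.10)), and treats ergodicity under a further restriction on $s$ (his Theorem 5).

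Theorems 1–3 below give these results under his Conditions S and R on the step size and the directions. Convergence in total variation also needs a hypothesis on the errors. The thesis leaves that hypothesis informal, and Condition N makes it precise.

Section 2 reviews the known proofs and credits the ideas that we borrow. Section 3 contains the whole argument, and Section 4 lists two remaining questions. Appendix A deals with an ambiguity in the statement of Chang's Theorem 5.

## 2 A Review of Earlier Work

### 2.1 Stationarity

For quadratic $g$, SSPSA is a random coefficient autoregression. Chang bounds the eigenvalues of a second-moment matrix, passes to the Lyapounov exponent by moment inequalities, and invokes the theorem of Bougerol and Picard (1992). For stochastic gradient methods, Dieuleveut, Durmus and Bach (2020) obtain a stationary law by contraction in Wasserstein distance.

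We measure length with the Hessian instead. The resulting identity (3.2) is the classical one for successive over-relaxation (Ostrowski, 1954), and Leventhal and Lewis (2010) use the same norm for random coordinate descent. That a spanning family of projections contracts strictly is also classical. Meany (1969) quantified it, and Patel, Jahangoshahi and Maldonado (2019) applied it to random directions. The series for the stationary solution and the calculation of its moments are standard (Nicholls and Quinn, 1981; Brandt, 1986).

### 2.2 Ergodicity

Chang invokes a theorem of Feigin and Tweedie (1985) and checks its spectral hypothesis by estimating Kronecker products of fourth moments. The usual modern route is drift and minorization (Meyn and Tweedie, 1993). Merad and Gaïffas (2023) follow it for stochastic gradient descent, assuming that the noise has a density component on $\mathbb R^d$. That assumption fails for Bernoulli directions when $d\ge2$, since one step is confined to finitely many lines. Hairer and Mattingly (2011) give a very short proof of the general theorem, but an application must still establish minorization on a large sublevel set of the drift function.

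The idea closest to ours is one-shot coupling (Roberts and Rosenthal, 2002; Madras and Sezer, 2010). It converts contraction into total variation convergence by means of a quantitative continuity estimate for the transition density. We avoid such an estimate by splitting the transition operator into a smoothing part and a remainder of norm less than one. Splittings of this kind come from the theory of quasi-compact operators (Yosida and Kakutani, 1941).

The contribution here is the way these devices are combined for SSPSA. The Lyapounov exponent then needs no moment calculation. Geometric ergodicity needs no fourth moments, drift function, small set, irreducibility or aperiodicity.

## 3 Stationarity and Ergodicity of SSPSA

### 3.1 Motivating Example

Take $g(\theta)=\theta^T\theta/2$ on $\mathbb R^2$, $s=1$, and Bernoulli directions. Each step selects one of the two diagonals, erases the component of $\theta_t$ along it, and replaces that component by noise. Once both diagonals have been selected, the initial value is forgotten. Moreover, if the scalar errors have densities, the iterate then has a density in the plane. In general, a basis of directions produces a partial version of both effects, and that is enough.

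### 3.2 The Quadratic Model

Let $g(\theta)=a+b^T\theta+\theta^TB\theta/2$, where $B$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. The optimum is $\theta^*=-B^{-1}b$. Central differences are exact for $g$, so $X_t=\theta_t-\theta^*$ satisfies

$$
X_{t+1}=A_tX_t+C_t,\qquad A_t=I-s\rho_t\rho_t^TB,\qquad C_t=\epsilon_t\rho_t, \tag{3.1}
$$

where the scalar $\epsilon_t$ collects the evaluation errors. This is Chang's model (4.8) after centering.

Throughout, the pairs $(\rho_t,\epsilon_t)$, $t\in\mathbb Z$, are i.i.d., with

$$
\rho_t^T\rho_t=1,\qquad E\epsilon_t^2<\infty,\qquad E(\epsilon_t\mid\rho_t)=0 .
$$

The last assumption expresses that the evaluations are unbiased, and it is used only in Section 3.4. The initial value $X_0$ is square integrable and independent of the pairs with $t\ge0$. Chang's two conditions are as follows.

**Condition S:** $0<s<2/\lambda_1$.

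**Condition R:** $E\rho_t\rho_t^T=\alpha I$ with $\alpha>0$. (Taking traces shows that $\alpha=1/d$.)

We write $\|x\|=(x^TBx)^{1/2}$ and use the same symbol for the induced operator norm. Put $D_n=A_{n-1}\cdots A_0$, with empty products equal to $I$. Let $G$ be the event that $\rho_0,\dots,\rho_{d-1}$ form a basis of $\mathbb R^d$.

Under Condition R, $E(v^T\rho_t)^2>0$ for every $v\ne0$. Each new direction therefore falls outside any given proper subspace with positive probability. By independence and induction, $\Pr(G)>0$.

### 3.3 The Stationarity of SSPSA

**Proposition 1.** *Under Condition S, $\|A_t\|\le1$ always, and $\|D_d\|<1$ on $G$.*

*Proof.* Expanding the square gives

$$
\|A_tx\|^2=\|x\|^2-s\,(2-s\rho_t^TB\rho_t)\,(\rho_t^TBx)^2 . \tag{3.2}
$$

Here $2-s\rho_t^TB\rho_t\ge2-s\lambda_1>0$. So a step strictly shortens $x$ unless $\rho_t^TBx=0$, in which case it leaves $x$ fixed. If $\|D_dx\|=\|x\|$, then all $d$ steps leave $x$ fixed, and $Bx$ is orthogonal to $\rho_0,\dots,\rho_{d-1}$. On $G$ this forces $x=0$. Since the operator norm is attained, $\|D_d\|<1$. $\square$

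For any matrix norm $|\cdot|$, define the top Lyapounov exponent by $\gamma=\inf_{n\ge1}n^{-1}E\log|D_n|$, allowing the value $-\infty$.

**Theorem 1.** *Under Conditions S and R, $\gamma<0$, and (3.1) has a unique strictly stationary solution $(Z_t)_{t\in\mathbb Z}$. This solution is nonanticipative, square integrable and ergodic. Moreover, $X_t-Z_t\to0$ almost surely, and geometrically fast in $L^2$.*

*Proof.* Proposition 1 and $\Pr(G)>0$ give $E\log\|D_d\|<0$ and $E\|D_d\|^2<1$. Cut a product into independent blocks of $d$ factors. If $|\cdot|\le c_0\|\cdot\|$, then

$$
E\log|D_{md}|\le\log c_0+m\,E\log\|D_d\|,
$$

which is negative for large $m$. Hence $\gamma<0$. Likewise $E\|D_n\|^2\le(E\|D_d\|^2)^{\lfloor n/d\rfloor}$, so there are $\kappa<\infty$ and $r\in(0,1)$ with

$$
(E\|D_n\|^2)^{1/2}\le\kappa r^n\qquad(n\ge0). \tag{3.3}
$$

Define

$$
Z_t=\sum_{j\ge0}A_{t-1}\cdots A_{t-j}\,C_{t-j-1}.
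$$

By independence and (3.3), the $j$th term has $L^2$ norm $O(r^j)$. The series thus converges absolutely, both in $L^2$ and almost surely, and it satisfies (3.1). It is a fixed measurable function of the i.i.d. pairs before time $t$, so it is nonanticipative, strictly stationary and ergodic.

Next, $X_t-Z_t=D_tX_0-D_tZ_0$. Both terms have $L^2$ norm $O(r^t)$, and summability gives almost sure convergence as well.

Finally, any other strictly stationary solution $Z'$ satisfies

$$
Z_t'-Z_t=A_{t-1}\cdots A_{t-n}\,(Z'_{t-n}-Z_{t-n}).
$$

As $n\to\infty$, the matrix tends to zero in probability while the vector stays bounded in probability. Hence $Z'_t=Z_t$ almost surely. $\square$

**Remark 1.** Chang (2007, Remark 1 and Appendix C) notes that a direct norm argument is blocked because the Euclidean norm of $A_t$ can exceed one. Identity (3.2) shows that the obstacle comes only from the choice of norm.

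### 3.4 Mean and Covariance of SSPSA

Put $L=s\alpha B$, $\Sigma=EC_0C_0^T$ and $K=E(A_0\otimes A_0)$. If $E(\epsilon_t^2\mid\rho_t)=\sigma^2$, as in Chang's formulas, then $\Sigma=\sigma^2\alpha I$. A bar denotes an average over $t=0,\dots,n-1$.

**Theorem 2.** *Under Conditions S and R, $E\theta_t\to\theta^*$, $EZ_t=0$, and $\bar\theta_n\to\theta^*$ almost surely. For $t,h\ge0$,*

$$
\operatorname{Var}(X_t)=\operatorname{Var}(D_tX_0)+\sum_{j=0}^{t-1}E\,D_j\Sigma D_j^T,\qquad
\operatorname{Cov}(X_{t+h},X_t)=(I-L)^h\operatorname{Var}(X_t).
$$

*Furthermore, $\operatorname{Var}(X_t)\to V=\operatorname{Var}(Z_0)$, and*

$$
\operatorname{vec}V=(I-K)^{-1}\operatorname{vec}\Sigma,\qquad
n\operatorname{Var}(\bar\theta_n)\to L^{-1}V+VL^{-1}-V .
$$

*Proof.* By (3.3), both $(I-L)^j=ED_j$ and $K^j=E(D_j\otimes D_j)$ tend to zero geometrically. Iterating (3.1) gives

$$
X_t=D_tX_0+\sum_{j=0}^{t-1}A_{t-1}\cdots A_{t-j}\,C_{t-j-1}.
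$$

Given $X_0$ and $\rho_0,\dots,\rho_{t-1}$, the errors in this sum are independent and centered. The summands are therefore centered, and uncorrelated with each other and with $D_tX_0$. This gives $EX_t=(I-L)^tEX_0\to0$ and the formula for $\operatorname{Var}(X_t)$.

Let $t\to\infty$ and use the $L^2$ convergence in Theorem 1. We obtain $EZ_0=0$ and

$$
\operatorname{vec}V=\sum_{j\ge0}K^j\operatorname{vec}\Sigma=(I-K)^{-1}\operatorname{vec}\Sigma .
$$

The ergodic theorem gives $\bar Z_n\to0$ almost surely, and hence $\bar\theta_n\to\theta^*$.

The covariance formula follows from $E(X_{t+h}\mid X_t)=(I-L)^hX_t$. Applied with $X_0=Z_0$, it yields

$$
n\operatorname{Var}(\bar Z_n)=V+\sum_{h=1}^{n-1}\Big(1-\frac hn\Big)\big\{(I-L)^hV+V(I-L)^h\big\}\longrightarrow L^{-1}V+VL^{-1}-V .
$$

The same limit holds for $\bar X_n$, because $\sqrt n\,(\bar X_n-\bar Z_n)\to0$ in $L^2$ by Theorem 1. $\square$

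### 3.5 The Ergodicity of SSPSA

Theorem 1 already gives ergodicity in the sense of stationary processes. We now prove geometric ergodicity in the sense of Markov chains.

**Condition N:** Almost surely, the conditional law of $\epsilon_t$ given $\rho_t$ has a nonzero absolutely continuous part.

Condition N holds if $\epsilon_t$ is independent of $\rho_t$ and has a density, for instance a normal one. By polar coordinates, it also holds if $C_t$ has a density on $\mathbb R^d$. No positivity or smoothness of the density is required.

For a bounded Borel function $\phi$, let $\mathcal P\phi(x)=E\{\phi(X_d)\mid X_0=x\}$, so that $\mathcal P$ is the $d$-step transition operator. Write $\operatorname{Lip}$ for the Lipschitz constant with respect to $\|\cdot\|$.

**Proposition 2.** *Under Conditions R and N, $\mathcal P=\mathcal Q+\mathcal R$, where $\mathcal Q$ and $\mathcal R$ are linear operators on bounded Borel functions and, for some $\ell<\infty$ and $\tau<1$,*

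$$
\operatorname{Lip}(\mathcal Q\phi)\le\ell\sup|\phi|,\qquad \sup|\mathcal R\phi|\le\tau\sup|\phi| .
$$

*Proof.* Put $u=(\rho_0,\dots,\rho_{d-1})$ and $z=(\epsilon_0,\dots,\epsilon_{d-1})^T$. Starting from $x$,

$$
X_d=D_dx+Wz,
$$

where the matrices $D_d$ and $W$ are polynomials in $u$. Column $t$ of $W$ is $A_{d-1}\cdots A_{t+1}\rho_t$, which is $\rho_t$ plus a linear combination of later directions. Hence $W$ is invertible on the open set $U\subset(\mathbb R^d)^d$ of bases, and $J=W^{-1}D_d$ is continuous there.

Let $\Pi$ be the law of $(u,z)$, and let $\mu$ be the product of the law of $u$ with Lebesgue measure on $\mathbb R^d$. Given $u$, the coordinates of $z$ are independent, so by Condition N their joint law has a nonzero absolutely continuous part. Since $\Pr(G)>0$, the restriction of $\Pi$ to $U\times\mathbb R^d$ is not singular with respect to $\mu$. Its absolutely continuous part $f_0\mu$ thus has mass $\delta>0$.

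Smooth compactly supported functions are dense in $L^1(U\times\mathbb R^d,\mu)$. Choose $f\in C_c^1(U\times\mathbb R^d)$ with $\int|f-f_0|\,d\mu\le\delta/2$, and define

$$
\mathcal Q\phi(x)=\int\phi(D_dx+Wz)\,f(u,z)\,d\mu=\int\phi(Wz)\,f(u,z-Jx)\,d\mu .
$$

The second equality is a translation in $z$. The last integral is Lipschitz in $x$, with constant at most $\ell\sup|\phi|$, because $f$ is $C^1$ with compact support and $J$ is bounded on that support.

The remainder $\mathcal R\phi(x)$ is the integral of $\phi(D_dx+Wz)$ against the signed measure $\Pi-f\mu$. The total variation of this measure is at most $(1-\delta)+\delta/2$, so we may take $\tau=1-\delta/2$. $\square$

**Theorem 3.** *Under Conditions S, R and N, the chain (3.1) is geometrically ergodic. Precisely, let $\pi$ be the law of $Z_0$. There are $M<\infty$ and $\beta<1$ such that, for all $x$, all $t\ge0$ and all Borel sets $F$,*

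$$
\big|\Pr(X_t\in F\mid X_0=x)-\pi(F)\big|\le M(1+\|x\|)\,\beta^t .
$$

*Proof.* Two trajectories started at $x$ and $y$ and driven by the same pairs differ by $D_t(x-y)$. Hence (3.3) gives $\operatorname{Lip}(\mathcal P^j\psi)\le\kappa r^{jd}\operatorname{Lip}(\psi)$. Since $\mathcal Q=\mathcal P-\mathcal R$, we have the telescoping identity

$$
\mathcal P^n=\mathcal R^n+\sum_{k=0}^{n-1}\mathcal P^{\,n-1-k}\mathcal Q\,\mathcal R^k .
$$

Put $\eta=\max(\tau,r^d)<1$. For $|\phi|\le1$, Proposition 2 now gives

$$
|\mathcal P^n\phi(x)-\mathcal P^n\phi(y)|\le2\eta^n+\kappa\ell\,n\,\eta^{n-1}\|x-y\| .
$$

Write $t=nd+i$ with $0\le i<d$, and take $\phi(x)=\Pr(X_i\in F\mid X_0=x)$. Integrate in $y$ against $\pi$, which is invariant and has a finite first moment by Theorem 1. The claim follows for any $\beta\in(\eta^{1/d},1)$. $\square$

**Remark 2.** Condition N cannot simply be omitted. The thesis asks that $C_t$ put positive probability near the origin, and leaves the error law to be chosen suitably. Taken literally, that requirement does not imply convergence in total variation. Let $d=1$, $B=1$ and $s=1/2$, with $C_t$ uniform on $\{-1,0,1\}$. The chain started at $0$ stays rational, while the chain started at $\sqrt2$ stays irrational. Theorems 1 and 2 still apply to such errors.

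**Remark 3.** Chang's ergodicity theorem requires

$$
0<\alpha s<\frac{2\lambda_d}{\lambda_d^2+\big(d\sum_j\lambda_j^4\big)^{1/2}} . \tag{3.4}
$$

For fixed $d$ and $\lambda_1$, this interval shrinks to nothing as $\lambda_d\to0$, and Section 6.1 of the thesis asks for a better one. Theorems 1 and 3 hold on the whole interval $0<s<2/\lambda_1$.

## 4 Future Work

The rate in Theorem 3 depends on a smooth approximation of the error law and is not explicit. For normal errors, a bound with good dependence on $d$ would help in choosing the burn-in period. Also, like Chang's theorems, ours concern an exactly quadratic objective whose errors do not depend on the current iterate. A Monte Carlo likelihood has these properties only approximately, and the effect of that approximation is not treated here.

## Appendix A: Step Sizes Outside Condition S

Chang's Theorem 5 assumes (3.4), Condition R, and a "Condition B" that the thesis does not define. If Condition S is meant, Section 3 covers the theorem and this appendix is unnecessary.

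If Condition S is not assumed, the directions must be restricted. Take $d=10$, $B=\operatorname{diag}(2,1,\dots,1)$ and $s=1.1$, with $\rho_t$ uniform on the signed coordinate vectors and independent normal errors. Condition R and (3.4) hold. However, each update of the first coordinate multiplies it by $-1.2$ before adding noise, so the chain explodes.

For the two direction laws used in the thesis, (3.4) does suffice. Related mean-square thresholds for noise-free two-point methods appear in Song et al. (2026).

**Proposition 3.** *For Bernoulli or spherical directions, Theorems 1–3 remain true with (3.4) in place of Condition S.*

*Proof.* It is enough to prove (3.3). That bound gives $\gamma<0$ by Jensen's inequality, and Condition S was used nowhere else.

Let $H=E\{(\rho_0^TB\rho_0)\rho_0\rho_0^T\}$. The fourth moments of the Bernoulli and spherical laws give, respectively,

$$
H=\frac{(\operatorname{tr}B)I+2(B-\operatorname{diag}B)}{d^2}
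\qquad\text{and}\qquad
H=\frac{(\operatorname{tr}B)I+2B}{d(d+2)} .
$$

Put $w=\operatorname{tr}B+2(\lambda_1-\lambda_d)$. In both cases the largest eigenvalue of $H$ is at most $w/d^2$; in the second case this uses $w\ge d\lambda_d$. By the Cauchy–Schwarz inequality,

$$
\lambda_d^2+\Big(d\sum_j\lambda_j^4\Big)^{1/2}-\lambda_dw\ \ge\ \lambda_d^2+\sum_j\lambda_j^2-\lambda_dw\ \ge\ \lambda_1^2-3\lambda_1\lambda_d+3\lambda_d^2\ >\ 0 .
$$

Since $\alpha=1/d$, (3.4) therefore implies $sw<2d$, and $2I/d-sH$ is positive definite. Taking expectations in (3.2), we find $r\in(0,1)$ such that, for all $x$,

$$
E\|A_0x\|^2=\|x\|^2-s\,(Bx)^T(2I/d-sH)(Bx)\le r^2\|x\|^2 .
$$

By independence, $E\|D_nx\|^2\le r^{2n}\|x\|^2$. Summing over a basis that is orthonormal for $\|\cdot\|$ gives $E\|D_n\|^2\le d\,r^{2n}$, which is (3.3). $\square$
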